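# A Unique Limit Cycle in a Three-Node Recurrent Neural Network with Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Townley et al. proved that a 3-node recurrent neural network with weights $w_1^*,w_2^*$ generically approaches some periodic orbit, provided that $2w_2^*-w_1^*>8$, $27{w_1^*}^2>4{w_2^*}^3$ and $w_2^*>0$. Their simulations suggested that the orbit is unique and that the sign of $w_2^*$ is irrelevant. We prove this for all sufficiently large weight vectors satisfying the first two inequalities: one hyperbolic limit cycle attracts every solution off the stable curve of the origin. The size threshold is not explicit. For $w_2^*\le0$ and $2w_2^*-w_1^*>8$, with no restriction on size, we prove that a periodic orbit exists, and we prove generic convergence to periodic orbits if also ${w_1^*}^2\ge3|w_2^*|^3$. For large weights it follows that the learnt oscillation is replicated once adaptation stops.

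**Keywords:** Recurrent neural networks, Limit cycles, Relay feedback, Learning systems.

## 1 Introduction

A recurrent neural network (RNN) can store a rhythm as an attracting periodic orbit. Townley et al. (2000) study a Teaching Network which produces such a rhythm and a second network which learns it. In the 3-node case they assume that the weights satisfy

$$2w_2^*-w_1^*>8,\qquad 27{w_1^*}^2>4{w_2^*}^3. \tag{1}$$

(They allow equality in the first condition. We exclude it, because the linearization then has imaginary eigenvalues.) Their Theorem 3.4 says that, if also $w_2^*>0$, every solution off the stable manifold of the origin approaches some periodic orbit. They leave two questions open. Their proof does not apply when $w_2^*<0$. Moreover, their simulations show a single limit cycle for either sign, whereas the theorem gives neither uniqueness nor stability.

Earlier work offers three kinds of tool. Bifurcation theory has been applied to this network by Ruiz et al. (1998) and Gao and Zhang (2008). Its conclusions about periodic orbits are local.

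Monotone systems theory gives global convergence (Hirsch and Smith 2005; Katz et al. 2024) and at least one stable periodic orbit (Zhu and Smith 1994). It needs an invariant cone, and it does not give uniqueness, as Bolelli et al. (2026) point out for a related three-neuron model.

Finally, relay feedback around a linear system can be analysed through explicit return maps; see Åström (1995). The closest precedent known to us is the uniqueness theorem of Hastings (1977) for a third-order negative feedback loop. Our relay limit keeps two nonlinear nodes and has two feedback loops. It also degenerates along one edge of the region (1).

Our main result, Theorem 4.6, answers both questions for all weights satisfying (1) outside a bounded set. Theorem 3.4 gives weaker conclusions for $w_2^*\le0$ without any restriction on size.

Section 2 fixes notation. Section 3 constructs a return map and proves existence. Section 4 proves uniqueness for large weights, and Section 5 treats learning and replication.

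## 2 Structure of the Teaching Network

Write $D=d/dt+1$, $T_j=\tanh z_j$ and $k_j=1-T_j^2$. The Teaching Network is

$$Dz_1=T_2,\qquad Dz_2=T_3,\qquad Dz_3=w_1^*T_1+w_2^*T_2. \tag{2}$$

Under (1) we have $w_1^*<0$. The origin is the only equilibrium, it is hyperbolic, and its stable manifold $\mathcal W^s$ is a curve (Townley et al. 2000, Lemma 3.1).

Put $a=-w_1^*$, $b=-w_2^*$, $\rho=b/a$ and $y=z_3/a$. In the state $\zeta=(z_1,z_2,y)$,

$$Dz_1=T_2,\qquad Dz_2=u,\qquad Dy=-T_1-\rho T_2,\qquad u=\tanh ay. \tag{3}$$

We also allow $a=\infty$, meaning $u=\operatorname{sgn}y$, and call this the *relay network*. The auxiliary variable $z_0=-y-\rho z_1$ satisfies $Dz_0=T_1$.

The slab $\mathcal N=\{|z_1|<0.8,\ |z_2|<1.02\}$ is positively invariant, and every solution enters it. On $\mathcal N$,

$$k_1>0.55,\qquad k_2>0.4,\qquad |z_2|\le\tfrac43|T_2|.$$

For bounded $g$, the bounded solution of $Df=g$ on $\mathbb R$ is $\int_0^\infty e^{-s}g(t-s)\,ds$. Thus $D^{-1}$ preserves signs.

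## 3 Existence of periodic solutions

Let $\Phi=\log\cosh$. Let $\Psi(y)=\Phi(ay)/a$, or $\Psi(y)=|y|$ if $a=\infty$. Define

$$V=\Psi(y)+\rho\,\Phi(z_2)+z_2T_1+z_2y,\qquad \kappa=z_1k_1/T_1\in(0,1].$$

The function $V$ is a nonlinear analogue of the quadratic forms used for third-order linear equations, as in Hanan (1961).

**Lemma 3.1** *Suppose that $\max(\rho,0)+4/a\le\frac12$. Along solutions in $\mathcal N$,*

$$\dot V=(k_1-2\rho)z_2T_2-2z_2y-(2+\kappa)z_2T_1, \tag{4}$$

$$\dot V+(2+\kappa)V\ge\tfrac1{20}z_2T_2. \tag{5}$$

**Proof** Differentiation gives (4), since all terms containing $u$ cancel. The left side of (5) is therefore

$$k_1z_2T_2+\rho\,[(2+\kappa)\Phi(z_2)-2z_2T_2]+[(2+\kappa)\Psi+\kappa z_2y].$$

Since $\frac12z_2T_2\le\Phi(z_2)\le\frac23z_2T_2$, the middle term is at least $-\max(\rho,0)z_2T_2$. The two cases $|ay|\le|z_2|$ and $|ay|\ge|z_2|$ give $|z_2y|\le\frac43(z_2T_2/a+yu)$. As $\Psi\ge\frac12yu$, the last term is at least $-\frac4{3a}z_2T_2$. Now use $k_1>0.55$. □

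Set

$$\Omega=\{\zeta\in\mathcal N:V>0\},\qquad \Sigma=\{\zeta\in\mathcal N:z_2=0,\ y>0\}\subset\Omega.$$

For $p\in\Sigma$, let $-R(p)$ be the next point at which the solution through $p$ meets $z_2=0$. Since (3) is odd, $R^2$ is the return map to $\Sigma$. Fixed points of $R$ give *antiperiodic* solutions, $\zeta(t+\tau)=-\zeta(t)$.

**Lemma 3.2** *Suppose that $b\ge0$ and $8+2b<a<\infty$, or that $a=\infty$ and $0\le\rho\le\frac12$. Then $\Omega$ is positively invariant. Its solutions cross $z_2=0$ and $y=0$ transversally, alternately and infinitely often. The map $R:\Sigma\to\Sigma$ is smooth, injective and orientation reversing. For finite $a$, $\Omega\cap\mathcal W^s=\emptyset$.*

**Proof** By (5), $V(t)\ge V(0)e^{-3t}$ in $\Omega$. Where $z_2=0$ we have $V=\Psi(y)$, so $\dot z_2=u\ne0$. Where $y=0$ we have $-z_2\dot y\ge V>0$. This gives transversality and alternation. It also shows that relay solutions are unique in $\Omega$ and that their switching times do not accumulate.

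For finite $a$, the eigenvalues at the origin are $\mu-1$, where $\mu^3+b\mu+a=0$. The real root is less than $-2$. Hence $V=O(e^{-6t})$ on $\mathcal W^s$, which therefore misses $\Omega$.

Suppose that a solution in $\Omega$ has $z_2>0$ for all large $t$. For finite $a$, solutions in its $\omega$-limit set satisfy, in turn, $z_2\ge0$, $z_1\ge0$, $y\le0$ and $z_2\le0$. So they vanish, which we have just excluded. For $a=\infty$, $y$ eventually has one sign. If $y<0$ then $z_2\to-1$. If $y>0$ then $z_2\to1$, and $y$ has a negative limit. Both are impossible.

Injectivity follows from uniqueness of solutions. The flow preserves orientation and $\dot z_2$ has opposite signs on $\Sigma$ and $-\Sigma$, so $-R$ reverses orientation in the coordinates $(z_1,y)$. Hence so does $R$. □

We use two known results, from Hale and Lopes (1973) and from Hirsch and Smith (2005, Section 3) respectively.

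**Proposition 3.3** *(i) A continuous map of $\mathbb R^2$ has a fixed point if all its orbits eventually remain in one compact set.*

*(ii) Let $F$ be a $C^1$ vector field on a convex open subset of $\mathbb R^3$. Let $\mathcal C$ be a closed, convex, pointed cone with interior, such that $e^{-tF'(p)}\mathcal C\subset\mathcal C$ for all $p$ and $t\ge0$. Then every compact $\omega$-limit set without equilibria is a periodic orbit.*

**Theorem 3.4** *Suppose that $w_2^*\le0$ and $2w_2^*-w_1^*>8$.*

*(i) The network (2) has a non-trivial antiperiodic solution. The $\omega$-limit sets of all points outside $\mathcal W^s$ lie in one compact subset of $\Omega$.*

*(ii) If also ${w_1^*}^2\ge3|w_2^*|^3$, each of these $\omega$-limit sets is a non-trivial periodic orbit.*

**Proof** (i) The solutions bounded on $\mathbb R$ fill a compact set $\mathcal A\subset\mathcal N$ which attracts every solution. On $\mathcal A$ we have $V\ge0$, since by (5) a negative value would grow exponentially in backward time. If $V=0$ at some time, then $V$ and $z_2$ vanish at all earlier times, and the solution is zero. Thus $\mathcal A\setminus\{0\}\subset\Omega$, and $\mathcal A\cap\mathcal W^s=\{0\}$.

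Next comes the standard Butler–McGehee argument. Choose $\delta$ so that any solution remaining in the ball $\|\zeta\|\le\delta$ tends to zero. Solutions outside $\mathcal W^s$ leave this ball at arbitrarily late times. If their $\omega$-limit sets accumulated at zero, there would be orbit segments which start on the boundary of the ball, arbitrarily close to $\mathcal A$, and stay in the ball for arbitrarily long. A limit of their starting points would be a non-zero point of $\mathcal A\cap\mathcal W^s$. This contradiction proves the second assertion.

Orbits of $R$ therefore accumulate only on one compact subset of $\Sigma\cong\mathbb R^2$. Proposition 3.3(i) gives a fixed point.

(ii) As in Ortega and Sánchez (2000), we use a cone which is not an orthant. Let $F$ be the vector field of (2). After the sign of the second coordinate is reversed, $-F'-I$ generates

$$\xi_1'=k_2\xi_2,\qquad \xi_2'=k_3\xi_3,\qquad \xi_3'=ak_1\xi_1-bk_2\xi_2.$$

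Let $Q=6\xi_1\xi_3+\frac34b\xi_1^2-\xi_2^2$, and let $\mathcal C$ be the convex cone $\{\xi_1,\xi_2,\xi_3\ge0,\ Q\ge0\}$. It suffices to check that $\xi'$ does not point outwards on its smooth faces. Note that $ak_1\ge0.95\,b^{3/2}$.

On $\xi_2=0$ we have $\xi_2'\ge0$. On $\xi_3=0$ we have $\xi_2\le\frac12\sqrt{3b}\,\xi_1$, so $\xi_3'\ge0$. On $Q=0$, normalize $\xi_1=1$ and put $\xi_2=q$. Then

$$\tfrac12Q'=(3k_2-k_3)\,q\,\xi_3-\tfrac94bk_2q+3ak_1,\qquad \xi_3=\tfrac16(q^2-\tfrac34b)\ge0.$$

This is least when $k_3=1$ and $k_2$ is $1$ or $0.4$. The first two terms then sum to $\frac13q^3-\frac52bq$ or $\frac1{30}q^3-\frac{37}{40}bq$. Both are at least $-2.64\,b^{3/2}$, so $Q'\ge0$. Apply part (i) and Proposition 3.3(ii) on $\mathcal N$. □

**Remark 3.5** Part (ii) covers all weights satisfying (1) with $-4\le w_2^*\le0$. It also covers the pair $(-34,-7)$, which Townley et al. treat by simulation.

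## 4 Uniqueness of the limit cycle for large weights

Call a fixed point of $R$ a *sink* if both eigenvalues of $R'$ there have modulus less than one.

Bonino (2004) proved that if an orientation-reversing homeomorphism of the 2-sphere has no point of least period two, then every point which is not fixed is wandering. Ruiz-Herrera (2012) used planar results of this kind to prove global attraction. We need the following consequence.

**Proposition 4.1** *Let $R$ be as in Lemma 3.2. Suppose that every orbit has a limit point in $\Sigma$, and that every fixed point of $R^2$ is a sink of $R$. Then $R$ has exactly one sink, and it attracts all of $\Sigma$.*

**Proof** The direct limit of $\Sigma\xrightarrow{R}\Sigma\xrightarrow{R}\cdots$ is an increasing union of open discs, hence a plane. On it $R$ extends to an orientation-reversing homeomorphism whose periodic points all lie in $\Sigma$. Add a fixed point at infinity and apply Bonino's theorem. Limit points of orbits are non-wandering, hence fixed, hence sinks. The open basins of the sinks therefore partition the connected set $\Sigma$. □

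We shall let $(a,\rho)\to(\infty,\rho_0)$ with $0\le\rho_0\le\frac12$. Solutions starting in a compact subset of the relay domain $\Omega$ then converge to relay solutions on bounded time intervals. Moreover, $R$ converges to the relay map in $C^1$ on compact subsets of $\Sigma$. Away from $y=0$ this is clear. Across $y=0$, take $y$ as the independent variable. The equations and their linearizations then contain $a$ only through $\tanh ay$, which converges boundedly to $\operatorname{sgn}y$.

**Lemma 4.2** *For the relay network with $0\le\rho\le\frac12$, every fixed point of $R^2$ is a sink of $R$.*

**Proof** (i) *Symmetry.* On the corresponding periodic solution, $u=1$ for a time $\tau_+$ and $u=-1$ for a time $\tau_-$. Suppose, say, that $\tau_+>\tau_-$. Shift the mirror solution $\tilde\zeta=-\zeta$ so that the two switch upwards simultaneously. Then $\tilde u\le u$ and $\tilde u\not\equiv u$. Hence $\tilde z_2<z_2$, $\tilde z_1<z_1$ and $\tilde y>y$ at all times. This fails at the common switching time.

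So the solution is antiperiodic, with half-period $\tau=2h$. Put $r=e^{-\tau}$ and $Z=\tanh h$. Choose the time origin so that $u=1$ on $(-h,h)$. On this interval $z_2=1-e^{-t}/\cosh h$, which increases from $-Z$ to $Z$.

(ii) *Multipliers.* With all integrals over $(-h,h)$, put

$$I_j=\int k_j,\qquad J=\rho I_2+\iint_{s<t}k_2(s)k_1(t)\,ds\,dt.$$

Between switchings a variation $(\delta_2,\delta_1,\delta_y)$ is mapped to $r(\delta_2,\ \delta_1+I_2\delta_2,\ \delta_y-I_1\delta_1-J\delta_2)$. The switching adds $m\delta_y$ to $\delta_2$, where $m=2/|\dot y|$. The negative of the composite map has characteristic polynomial

$$\Delta(\lambda)=(\lambda+r)^3-mr\lambda\,[J(\lambda+r)-I_1I_2r].$$

One root is $1$, from the flow direction. The other two are the eigenvalues of $R'$. Since $\Delta(-1)<0<\Delta(0)$, it suffices to prove $\Delta'(1)>0$. Eliminating $m$ by $\Delta(1)=0$ turns this into

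$$2J\sinh\tau>I_1I_2(2-r).$$

Let $X=\max|z_1|$. For $0\le t\le h$ we have $z_2(t)\ge|z_2(-t)|$, so $\int tk_2\le0$. Consequently $J\ge(\rho+h-hX^2)I_2$. Also $I_1\le2h$. It is therefore enough to show that

$$\rho>hX^2+h\,\frac{1-3Z^2}{2Z}. \tag{6}$$

(iii) *Proof of (6).* By antiperiodicity, $z_1(t)=(1+r)^{-1}\int_0^\tau e^{-s}T_2(t-s)\,ds$. A supremum bound and the Cauchy–Schwarz inequality give

$$X\le Z^2,\qquad X^2\le\tfrac Z2\textstyle\int z_2^2=Z(h-Z).$$

If $\frac23\le Z<1$, then $2Z^5+1-3Z^2<0$, so the right side of (6) is negative.

Let $Z\le\frac23$. Then $h<0.81$, $X^2\le\frac12Z^4$ and $\log\cosh h\le\frac12Z^2+0.37Z^4$. The switching condition is $z_0(h)+\rho z_1(h)=0$, where $2z_{j-1}(h)\cosh h=\int e^tT_j$ for $j=1,2$. Integrating $\int e^tz_1$ by parts yields

$$\rho+hZ=\frac{\int te^tT_2}{\int e^tT_2}+\frac{\int e^t(z_1-T_1)}{\int e^tT_2}. \tag{7}$$

Substitute $\xi=z_2$ and pair $\xi$ with $-\xi$. Then

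$$\int e^tT_2=\frac4{\cosh h}\int_0^Z\nu(\xi)\,d\xi,\qquad \nu(\xi)=\frac{\xi\tanh\xi}{(1-\xi^2)^2}.$$

The first quotient in (7) becomes $-\log\cosh h$ plus the $\nu$-weighted mean over $(0,Z)$ of

$$\frac{1+\xi^2}{2\xi}\operatorname{artanh}\xi-\frac12\log(1-\xi^2)\ \ge\ \frac12+\frac76\xi^2.$$

The function $\nu(\xi)/\xi^2$ increases from $1$. Hence the weighted mean of $\xi^2$ is at least $\frac35Z^2$, and $\int_0^Z\nu\ge\frac13Z^3$. Since $|z_1-T_1|\le\frac13X^3$, the second quotient has modulus at most $X^3/(2Z^2(1-Z^2))\le0.32Z^4$. Thus

$$\rho+hZ\ge\tfrac12+\tfrac15Z^2-0.69Z^4.$$

Finally, $h(1-Z^2)/(2Z)\le\frac12-\frac13Z^2$ and $hX^2\le0.41Z^4$. So the left side of (6) exceeds the right by at least $\frac8{15}Z^2-1.1Z^4>0$. □

**Lemma 4.3** *Let $0<\epsilon\le\frac1{10}$. There are $a_0,\delta_0>0$ such that the following holds for $a_0\le a\le\infty$ and $-\frac1{10}\le\rho\le\frac12-\epsilon$. For finite $a$, every solution which does not tend to zero has $\limsup V\ge\delta_0$. For $a=\infty$ and $\rho\ge0$, so does every solution in $\Omega$.*

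**Proof** Let $W=V+\epsilon z_2y-4z_1y+\frac12(3+\epsilon-4\rho)z_1^2$. By (3) and (4),

$$\dot W=(1-\epsilon+4\rho)z_1^2+(1-2\rho-\epsilon\rho)z_2^2+\epsilon yu+O(|y|\,\|\zeta\|+\|\zeta\|^4).$$

In the ball $\|\zeta\|\le\delta$ we have $2\Psi\ge yu\ge\frac34\min(a,1/\delta)\,y^2$. Choose $\delta$ small and $a_0$ large. In the ball, $\dot W$ then dominates a positive multiple of $\|\zeta\|^2$, and $W>0$ at non-zero points with $z_2=0$.

A solution which remains in the ball therefore tends to zero, with $W\le0$. A relay solution in $\Omega$ cannot do this, because it keeps crossing $z_2=0$. So the solutions in question have $\limsup\|\zeta\|\ge\delta$. By (3), $\limsup|z_2|\ge\delta/3$. Since $|\dot z_2|\le3$, the conclusion follows from (5). □

These lemmas will settle the case $\rho_0<\frac12$. When $\rho_0=\frac12$, periodic solutions can shrink to $\zeta=0$. In the next two lemmas we consider a sequence of finite weights satisfying (1), each with a fixed point of $R^2$, such that

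$$a\to\infty,\qquad \rho\to\tfrac12,\qquad \max|z_2|\to0. \tag{8}$$

The maximum is taken along the corresponding periodic solution.

**Lemma 4.4** *Under (8), these points are eventually fixed by $R$.*

**Proof** Suppose not, and let $P$ be the period. For each $\theta$ put $d_j(t)=z_j(t)+z_j(t+\theta)$, $j=0,\dots,3$. This is a non-zero periodic solution of

$$Dd_{j-1}=l_jd_j\quad(j=1,2,3),\qquad d_3=-a(d_0+\rho d_1).$$

Here $l_j\in(0,1]$ is the mean of $\tanh'$ between $z_j(t)$ and $-z_j(t+\theta)$. By (8), $l_1,l_2\to1$ in $C^1$, uniformly in $\theta$.

The function $d_3$ changes sign, since $d_3\ge0$ would give $d_2,d_1,d_0>0$ and then $d_3<0$. For $\theta=0$ it has exactly two zeros per period, both simple, by Lemma 3.2. For $\theta=P/2$ it has period $P/2$, hence at least four zeros. So for some $\theta$ it has exactly two sign changes and a multiple zero $t^*$.

At $t^*$ we have $d_0=-\rho d_1$ and $l_1d_1=-\rho l_2d_2$. Thus $d_1(t^*)\ne0$, and we rescale $d$ to make $d_1(t^*)=1$. Then $d_2(t^*)=-2+o(1)$ and $\ddot d_3(t^*)=(2+o(1))a>0$. Hence $d_3(t^*-s)$ is non-positive on some interval $[s_1,s_2]\subset(0,P)$ and non-negative on the rest of $[0,P]$.

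Regard everything as a function of $s=t^*-t$. Solve $p'=l_1$, $q'=l_2p$ with $q(s_1)=q(s_2)=0$. Then $qd_3\ge0$ and $q(0)>0>p(0)$. The number $v=p(P)$ satisfies $0<v\le P$ and $q(P)\le(\frac12+o(1))v^2$. The function

$$\Lambda=e^{-s}(qd_2+pd_1+d_0)$$

has derivative $-e^{-s}l_3qd_3\le0$. Therefore $\Lambda(P)\le\Lambda(0)<-\rho$, which gives

$$\rho(e^v-1)+v<(1+o(1))v^2.$$

But $\frac12(e^v-1)+v\ge\frac32v+\frac14v^2+\frac1{12}v^3+\frac1{48}v^4>1.05v^2$ for all $v>0$. This is a contradiction. □

**Lemma 4.5** *Under (8), these points are eventually sinks.*

**Proof** By Lemma 4.4 the solutions are antiperiodic. Let $\tau$ be the half-period, and write $\langle\cdot\rangle$ for the time average.

(i) *Rescaling.* Put $Y=\max z_3$, $U=\tanh Y$ and $\varepsilon^2=Y/(bU)$. Since $Y/b\to0$ and $b\to\infty$, we have $\varepsilon\to0$. At a maximum of $z_0$ we have $T_1=z_0>0$, so $az_0\le Y$. Thus $z_0$, $z_1$ and $y$ are $O(\varepsilon^2U)$.

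Use the time $s=t/\varepsilon$, measured from a maximum of $z_3$. With $\hat y=z_3/Y$, $\hat z=z_2/(\varepsilon U)$ and $f(x)=\tanh(Yx)/U$,

$$\hat y'=-(1+o(1))\hat z+O(\varepsilon),\qquad \hat z'=f(\hat y)-\varepsilon\hat z.$$

We may pass to a subsequence with $Y\to Y_0\in[0,\infty]$. Then $f\to f_0$, where $f_0$ is the identity if $Y_0=0$ and the sign function if $Y_0=\infty$. The function $\hat y$ converges in $C^1$ to the solution of

$$\phi''=-f_0(\phi),\qquad \phi(0)=1,\quad \phi'(0)=0.$$

Its half-period is $L=\lim\tau/\varepsilon$. In particular $z_2=O(\varepsilon U)$. The coefficient $H=\varepsilon^2bk_3=f'(\hat y)$ converges weakly to $H_0=f_0'(\phi)$. If $Y_0=\infty$, then $H_0$ consists of point masses $2/|\phi'|$ at the zeros of $\phi$.

(ii) *The limiting Hill equation.* The equation $\psi''+H_0\psi=0$ has the antiperiodic solution $\phi'$, so both its multipliers over time $L$ equal $-1$. Hence $\chi''+H_0\chi=1$ has a unique $L$-periodic solution.

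The form $\int_0^L(\psi'^2-H_0\psi^2)$ is non-negative on antiperiodic functions. To see this, split $\psi$ into even and odd parts and work on $(0,L/2)$. For the odd part, $-\phi'$ is a positive ground state. For the even part, $\phi$ is a positive supersolution, because $xf'(x)\le f(x)$ for $x\ge0$.

Since $\langle H_0\chi\rangle=1$, the function $\chi$ is positive somewhere. If it had a zero, one positive arch, extended antiperiodically, would make the form negative. So $\chi>0$.

Now test the form on $\chi\cos\vartheta$ and $\chi\sin\vartheta$, where $\vartheta'=\pi\chi^{-2}/\int_0^L\chi^{-2}$, and add. The result is $\langle\chi\rangle\langle\chi^{-2}\rangle\le\pi^2/L^2$. If $Y_0>0$ then $\chi$ is not constant, so the inequalities of Jensen and Wirtinger give

$$\frac{\langle H_0\chi\rangle}{\langle\chi\rangle}=\frac1{\langle\chi\rangle}<\frac{\pi^2}{L^2}\le\frac{\langle\phi'^2\rangle}{\langle\phi^2\rangle}=\frac{\langle\phi f_0(\phi)\rangle}{\langle\phi^2\rangle}. \tag{9}$$

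(iii) *The multipliers.* In the variables $(\delta z_3,\ \varepsilon b\,\delta z_2,\ a\,\delta z_0)$, the variational equation tends to the Hill equation together with $(a\,\delta z_0)'=0$. So over time $\tau$ it has a simple real multiplier $e^{-(1+\sigma)\tau}\to1$. Write the corresponding solution as $e^{-(1+\sigma)t}p(t)$, where $p$ is $\tau$-periodic, $ap_0\to1$ and $p_3\to0$. Then

$$\dot p_{j-1}-\sigma p_{j-1}=k_jp_j\quad(j=1,2,3),\qquad p_3=-ap_0-bp_1. \tag{10}$$

Thus $bp_1\to-1$, and averaging the first equation gives $\sigma\to2$. By Liouville's formula, the eigenvalues of $R'$ are $-e^{-(1+\sigma)\tau}$ and $e^{(\sigma-2)\tau}$. We must show that $\sigma<2$.

Put $\alpha=p_3/\varepsilon^2$ and $\beta=-(ap_1k_1/k_2+bp_2)/\varepsilon$. Since $\frac d{dt}(k_1/k_2)\to0$, equations (10) give

$$\alpha'=k_2\beta+O(\varepsilon)\alpha,\qquad \beta'=-H\alpha-4+o(1)+O(\varepsilon)\beta.$$

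The limiting homogeneous system has no non-zero $L$-periodic solution. Hence $\beta$ is bounded and $\alpha\to-4\chi$ uniformly. In particular $bp_2\to2$.

Each $p_j$ therefore has one sign, and $\tilde k_j=\langle k_jp_j\rangle/\langle p_j\rangle$ lies in $(0,1]$. Averaging (10) gives the exact relation

$$\sigma^3=\tilde k_2\tilde k_3\,(a\tilde k_1-b\sigma).$$

So it suffices to prove $(a-2b)\tilde k_3<8$.

Let $G=\langle z_3T_3\rangle/\langle z_3^2\rangle$. For some $c>0$ we eventually have

$$\tilde k_3\le(1-cU^2)\,G. \tag{11}$$

If $Y_0>0$, this follows from (9), whose two ends are the limits of $\varepsilon^2b\tilde k_3$ and $\varepsilon^2bG$. If $Y_0=0$, then $\chi=1$ and $\phi=\cos s$. In that case $\tilde k_3=1-\frac12Y^2+o(Y^2)$ and $G=1-\frac14Y^2+o(Y^2)$.

(iv) *Balance along the orbit.* Put $A_j=\langle z_j^2\rangle$, $B=\langle z_2T_2\rangle$ and $\gamma=1-2\rho>0$. Let $\simeq$ denote equality up to $O(\varepsilon^5U^4)$. Average the derivatives of $z_0^2$, $z_1^2$ and $z_0z_1$, using $T_j=z_j+O(z_j^3)$ and the bounds in (i):

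$$\langle z_0z_1\rangle\simeq A_0,\qquad \langle z_1z_2\rangle\simeq A_1,\qquad \langle z_0z_2\rangle\simeq2A_0-A_1.$$

Averaging (4) and the derivative of $z_2y$ now gives

$$\gamma B\simeq(4+\gamma)A_1-4A_0,\qquad \langle yu\rangle\simeq\rho B+(3-2\rho)A_1-4A_0.$$

Since $\langle y^2\rangle\simeq\rho^2A_1+(1+2\rho)A_0$, it follows that

$$\gamma\langle yu\rangle-8\langle y^2\rangle\simeq3(1+\rho)(\gamma A_1-4A_0).$$

On the other hand, since $\langle T_2^2\rangle\le B$,

$$0\le\big\langle(\gamma(T_2-2z_1)+4z_0)^2\big\rangle\le(4-\gamma)(4A_0-\gamma A_1)+O(\varepsilon^5U^4).$$

By (i), $\langle y^2\rangle$ has exact order $\varepsilon^4U^2$. Therefore

$$(a-2b)G=\gamma\langle yu\rangle/\langle y^2\rangle\le8+O(\varepsilon U^2).$$

With (11), this gives $(a-2b)\tilde k_3<8$ for small $\varepsilon$. □

**Theorem 4.6** *There is a constant $C$ with the following property. If the weights satisfy (1) and $\|w^*\|\ge C$, then (2) has exactly one non-trivial periodic orbit $\Gamma$. It is antiperiodic, hyperbolic and orbitally asymptotically stable. It is the $\omega$-limit set of every point outside $\mathcal W^s$.*

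**Proof** Suppose that the conclusion fails along a sequence with $\|w^*\|\to\infty$. By (1), $a\to\infty$, $b<a/2$ and $-b<3(a/2)^{2/3}$. So we may assume that $\rho\to\rho_0\in[0,\frac12]$.

(i) Let $\rho_0<\frac12$. By Lemma 4.3, every relay solution in $\Omega$ has a limit point in $\Omega$. Following that point to $\Sigma$ shows that every orbit of the relay map has a limit point in $\Sigma$. By Lemma 4.2 and Proposition 4.1, the relay network has a single attracting cycle, whose basin contains $\Omega$.

By $C^1$ convergence, $R$ eventually contracts a fixed neighbourhood of the relay sink into itself, in a suitable norm. Its fixed point gives an antiperiodic, hyperbolic, attracting cycle $\Gamma$.

By Lemma 4.3, the $\omega$-limit set of every point outside $\mathcal W^s$ meets one fixed compact subset of the relay domain $\Omega$. Relay solutions from this set reach the contracted neighbourhood in bounded time. Far along the sequence, so do the solutions of (3). Each such $\omega$-limit set thus meets the open basin of $\Gamma$, and so equals $\Gamma$. This is a contradiction.

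(ii) Let $\rho_0=\frac12$. We claim that eventually every fixed point of $R^2$ is a sink of $R$. Otherwise take a sequence of exceptions. By Lemmas 4.4 and 4.5, $\max|z_2|$ is bounded away from zero along their orbits. By (5), so is $\max V$. A subsequence of the exceptional points therefore converges to a fixed point of the squared relay map. This is a sink by Lemma 4.2, and $C^1$ convergence makes the nearby fixed points of $R^2$ sinks of $R$. The claim follows.

Theorem 3.4(i) and Proposition 4.1 now give one sink attracting all of $\Sigma$. Every solution outside $\mathcal W^s$ enters $\Omega$ and then meets $\Sigma$. Again we have a contradiction. □

## 5 Learning and replicating the limit cycle

The Learning RNN and adaptation rule of Townley et al. are

$$Dx_1=\tanh x_2,\qquad Dx_2=T_3,\qquad Dx_3=w_1\tanh x_1+w_2\tanh x_2,$$

$$\dot w_i=-(x_3-z_3)\tanh x_i,\qquad i=1,2.$$

Their Theorem 4.1 gives exponential convergence when $z$ is periodic. The *Replicating RNN* is the system (2) with weights $w(t_1)$, started from $x(t_1)$ at the time $t_1$ when adaptation stops.

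**Corollary 5.1** *Suppose that (1) holds and $z(0)\notin\mathcal W^s$. There is $\lambda>0$ such that, for all $x(0)$ and $w(0)$:*

*(i) $\|x(t)-z(t)\|+\|w(t)-w^*\|=O(e^{-\lambda t})$.*

*(ii) If $\|w^*\|\ge C$ and $t_1$ is sufficiently large, the Replicating RNN converges to a limit cycle. Its Hausdorff distance from $\Gamma$ and the difference of the periods are $O(e^{-\lambda t_1})$.*

**Proof** (i) We adapt the argument of Townley et al. The $\omega$-limit set of $z$ contains no equilibrium, by their theorem if $w_2^*>0$ and by our Theorem 3.4 otherwise. Along any solution in this set, $T_1$ and $T_2$ are linearly independent on every interval. Otherwise, by analyticity, $z_1$ would satisfy a scalar autonomous equation, and the solution would converge to an equilibrium.

The errors $x_1-z_1$ and $x_2-z_2$ are $O(e^{-t/2})$. So $\eta=(x_3-z_3,\ w-w^*)$ satisfies

$$\dot\eta=\begin{pmatrix}-1&v^T\\-v&0\end{pmatrix}\eta+O(e^{-t/2}),\qquad v=(\tanh x_1,\tanh x_2)^T.$$

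The homogeneous equation does not increase the norm. Hence $\eta$ is bounded, and we may replace $v$ by $(T_1,T_2)^T$.

A homogeneous solution of constant norm has first component zero and a constant remainder orthogonal to $v$. By linear independence it vanishes. So the transition matrix over unit time has norm less than one on the $\omega$-limit set and, by compactness, uniformly near it. Variation of constants gives (i).

(ii) The hyperbolic attracting cycle $\Gamma$ depends smoothly on the weights. For weights near $w^*$, its continuation attracts a fixed neighbourhood of $\Gamma$. By (i) and Theorem 4.6, $x(t_1)$ eventually lies in this neighbourhood. □

## 6 Conclusions

For all sufficiently large weights satisfying (1), and for either sign of $w_2^*$, the 3-node Teaching Network has a single limit cycle. It attracts every solution off one curve, and it can be learnt and replicated.

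The constant $C$ comes from compactness, so Theorem 4.6 does not certify any particular numerical pair of weights. Uniqueness remains open for $\|w^*\|<C$. A periodic orbit exists throughout (1). Generic convergence to periodic orbits remains open only in the bounded region where $\|w^*\|<C$, $w_2^*<-4$ and ${w_1^*}^2<3|w_2^*|^3$. By Bonino's theorem, the main task there is to exclude points of period two of $R$. The use of planar topology confines the method to three nodes.
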